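# A Square-Root Law for Deterministic Matrix-Free Gauss–Newton Methods in Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gauss–Newton method for minimizing $h\circ F$ is described that reaches the Jacobian of $F\colon\mathbb R^n\to\mathbb R^m$ only through products with vectors. We assume that $h$ is convex, Lipschitz and explicitly known, that $F'$ is Lipschitz, and that the norms are Euclidean. If $h\circ F$ is bounded below, an $\epsilon$-stationary point is found with $O(m+\sqrt m\,\epsilon^{-2})$ products, whatever the size or conditioning of $F'$. The standard bounds are $O(m\epsilon^{-2})$ and, up to a logarithm, $O(\epsilon^{-3})$. For $m\ge12$, small $\epsilon$ and large $n$, we prove that no deterministic method improves on the new bound by more than a constant factor. This remains so when $h$ has a set of weak sharp minima $C$ and every solution of $F(x)\in C$ is regular. Under weak sharpness and a uniform regularity condition with known moduli, the method converges globally and at a quadratic rate. Only values of $F$ and products are counted. Convex subproblems involving a stored matrix are solved exactly.

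## 1 Introduction

The Gauss–Newton method replaces a nonlinear problem by a sequence of linearized ones. Burke and Ferris [2] developed this idea for the convex composite problem

$$\min_x\ f(x):=h(F(x)),\tag{$\mathcal P$}$$

where $h\colon\mathbb R^m\to\mathbb R$ is convex and $F\colon\mathbb R^n\to\mathbb R^m$ is smooth. Nonlinear equations and inclusions, minimax problems and exact penalization all have this form. The step at $x$ solves

$$\min\{h(F(x)+F'(x)d)\mid \|d\|\le\Delta\}.\tag{1}$$

They proved quadratic convergence when $C:=\arg\min h$ is a set of weak sharp minima and the inclusion

$$F(x)\in C\tag{2}$$

has a regular point near the initial iterate.

That analysis takes the matrix $F'(x)$ as given. In a large problem it must be paid for. Automatic differentiation supplies a *product*, meaning one vector $F'(x)u$ or $F'(x)^Ty$, for a small multiple of the cost of $F(x)$ [7]. The whole Jacobian takes $q:=\min\{m,n\}$ products. In this paper we ask how many products the Gauss–Newton methodology really needs.

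Two upper bounds are standard. Methods based on (1), or on its proximal form, reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps [4, 6, 13], and hence with $O(q\epsilon^{-2})$ products. Drusvyatskiy and Paquette [6] solve the subproblems by a first-order method. Up to a logarithm they need $O(\epsilon^{-3})$ products, with a constant proportional to $\sup\|F'\|$. Recent lower bounds and matching algorithms are given in [17] for nonlinear systems and in [15] for nonconvex–concave minimax problems. To our knowledge, the dependence on $m$ has not been determined.

We assume throughout that $h$ is Lipschitz with constant $M>0$ and that

$$\|F'(x)-F'(z)\|\le L\|x-z\|,\qquad \|F'(x)-F'(z)\|_*\le rL\|x-z\|\quad\text{for all }x,z.\tag{3}$$

Here $L>0$, $1\le r\le q$, and $\|\cdot\|_*$ is the nuclear norm. The second inequality is no restriction, since it follows from the first with $r=q$. Put $\rho:=ML$ and let $\delta\ge f(x^0)-\inf f$ be finite. Our results are as follows.

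1. An $\epsilon$-stationary point can be found with $q+O\big(\sqrt r\,(1+\rho\delta/\epsilon^2)\big)$ products (Theorem 4.1). On average, a Gauss–Newton step therefore costs $O(\sqrt r)$ products. The method uses $M$ and $L$, but not $r$.
2. If $r\ge12$, $\epsilon$ is small and $n$ is large, every deterministic method needs order $\sqrt r\,\rho\delta/\epsilon^2$ evaluations and products in the worst case (Theorem 5.2). In particular, the worst-case cost for $m$ components has order exactly $\sqrt m\,\rho\delta/\epsilon^2$. It also follows that deterministic methods cannot improve the exponent 3 of [6] when the dimensions are unrestricted.
3. Under weak sharpness and uniform regularity, the same average cost per step carries the iterates to a region of quadratic convergence (Theorem 4.3).

Several of our tools come from earlier work. The inner iteration is Tseng's splitting method [16], with the averaging estimate of [11]. The matrix correction is an adjoint version [14] of Broyden's update [1]. Improving a matrix estimate whenever an extragradient step fails is an idea of Jiang and Mokhtari [8] and of Karmarkar, O'Carroll and Sidford [9]. The latter authors use it to save products in a single matrix game, measuring progress by Schatten norms. A square-root saving also arises from reusing Hessians in smooth minimization [5]. Our lower bound uses the resisting rotations of [12], the nonconvex chain of [3], and the insertion of linear chains between its links, as in [10]. The new ingredients are a nuclear norm account that charges the corrections to the motion of the Jacobian, and a construction that uses the same $m$ components repeatedly without creating stationary points.

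The algorithm is stated in Section 2, and the cost of a step is estimated in Section 3. Section 4 treats global and quadratic convergence. Section 5 gives the lower bound, with one technical proof deferred to the Appendix.

Our notation is mostly standard. Vector norms are Euclidean, and $\mathbb B$ is the closed unit ball. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of the singular values. The indicator function of a set $U$ is $\psi_U$, the distance to $U$ is $\operatorname{dist}(\cdot\mid U)$, and $h^*$ is the conjugate of $h$. We write $\partial f(x)=F'(x)^T\partial h(F(x))$. The directional derivative $f'(x;\cdot)$ is the support function of this set. For an $m\times n$ matrix $E$, we define a skew-symmetric map on $\mathbb R^n\times\mathbb R^m$ by

$$S_E(u,v):=(E^Tv,\,-Eu).$$

## 2 The Basic Algorithm

Fix $x$ and $\Delta>0$, and write $J:=F'(x)$. We first put (1) in saddle point form. Define

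$$\zeta(v):=\frac{h^*(Mv)-M\langle v,F(x)\rangle}{M\Delta},\qquad \Lambda(u,v):=\langle v,Ju\rangle-\zeta(v),\qquad \Psi(u,v):=\psi_{\mathbb B}(u)+\zeta(v).$$

Since $h$ is $M$-Lipschitz, the domain of $\zeta$ lies in $\mathbb B$. Fenchel duality gives

$$h(F(x)+\Delta Ju)=M\Delta\max_v\Lambda(u,v).\tag{4}$$

The method stores an approximation $B$ to $J$. Both $h$ and $B$ are treated exactly. The error $E:=J-B$ is never formed, but is applied to vectors at the cost of one product each time. Below, $E$ always refers to the current $B$.

**Algorithm 1:** The data are $x$, $\Delta>0$ and a matrix $B$. Set $N:=1$.

(1) Begin a *stage* by setting $\theta:=NL\Delta$ and $w:=0\in\mathbb R^n\times\mathbb R^m$.

(2) Make a *trial* by computing the solution $\tilde w$ of

$$0\in\partial\Psi(\tilde w)+S_B\tilde w+S_Ew+\theta(\tilde w-w).\tag{5}$$

(3) If $\|S_E(\tilde w-w)\|\le\theta\|\tilde w-w\|$, *accept* the trial and replace $w$ by

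$$w^+:=\tilde w-\theta^{-1}S_E(\tilde w-w).$$

Otherwise *reject* it, keep $w$, and write $\tilde w-w=(u,v)$. Then correct $B$ as follows.

- If $\|Eu\|>\theta\|u\|$, put $e:=Eu/\|Eu\|$ and replace $B$ by $B+ee^TE$.
- If not, then $\|E^Tv\|>\theta\|v\|$. Put $e:=E^Tv/\|E^Tv\|$ and replace $B$ by $B+Eee^T$.

(4) If this stage has $N$ accepted trials, let $(\bar u,\bar v)$ be the average of their points $\tilde w$, and return $d:=\Delta\bar u$ and $B$. If it has $N$ rejected trials, double $N$ and go to Step 1. Otherwise go to Step 2.

The operator $\partial\Psi+S_B$ is maximal monotone, so (5) has a unique solution. Eliminating the dual variable turns (5) into a convex problem much like (1). One minimizes over a ball the sum of a convex quadratic and a Moreau envelope of $h$ composed with an affine map built from $B$. Once $S_Ew$ is known, this requires no further information about $F$. Thus a trial costs at most four products, and a rejection costs one more.

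The outer iteration passes the stored matrix from each subproblem to the next.

**Algorithm 2:** The data are $x^0$ and a matrix $B_0$. For $k=0,1,\dots$:

(1) Choose $\Delta_k>0$ and apply Algorithm 1 to $(x^k,\Delta_k,B_k)$, obtaining $d^k$ and $B_{k+1}$.

(2) Put $x^{k+1}:=x^k+d^k$.

The radii are specified in Section 4. Progress is measured by the following notion, which is equivalent up to constant factors to the Moreau envelope criterion of [6].

**Definition 2.1** *A point $x$ is $\epsilon$-stationary for $\mathcal P$ if there is a point $z$ with $\|z-x\|\le\epsilon/\rho$ and $\operatorname{dist}(0\mid\partial f(z))\le\epsilon$.*

## 3 The Cost of a Step

A rejected trial exhibits a direction in which $B$ is wrong. The first result says that the correction removes a proportional amount of error in the nuclear norm, however large the remaining error may be.

**Lemma 3.1** *Let $\|u\|=1$, $s:=\|Eu\|>0$, $e:=Eu/s$ and $E_+:=(I-ee^T)E$. Then*

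$$\|E_+\|_*\le\|E\|_*-\frac s2\qquad\text{and}\qquad\operatorname{rank}E_+=\operatorname{rank}E-1 .$$

**Proof** The statement about the rank holds because $e\in\operatorname{im}E$. Let $P:=(E^TE)^{1/2}$, with pseudoinverse $P^\dagger$. Since $\ker P\subset\ker E_+$, we have $E_+=XY$ with $X:=E_+(P^\dagger)^{1/2}$ and $Y:=P^{1/2}$. Hence

$$2\|E_+\|_*\le2\|X\|_F\|Y\|_F\le\operatorname{tr}(P^\dagger E_+^TE_+)+\operatorname{tr}P .$$

Now $E_+^TE_+=P^2-(E^Te)(E^Te)^T$ and $E^Te=P^2u/s$. The right-hand side therefore equals

$$2\|E\|_*-s^{-2}\langle u,P^3u\rangle .$$

By Jensen's inequality, $\langle u,P^3u\rangle\ge\langle u,P^2u\rangle^{3/2}=s^3$. □

**Remark:** Broyden's original correction $E(I-uu^T)$ lacks this property. Take $E=\operatorname{diag}(t,0)$ with $t>1$, and a unit vector $u$ with $u_1=1/t$. Then $s=1$, but the nuclear norm falls only from $t$ to $\sqrt{t^2-1}$.

It follows from the lemma that an expensive subproblem leaves behind a much better matrix.

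**Proposition 3.2** *Algorithm 1 terminates with $\|d\|\le\Delta$ and*

$$h(F(x)+Jd)\le\min_{\|d'\|\le\Delta}h(F(x)+Jd')+\rho\Delta^2 .\tag{6}$$

*Let $D$ be the amount by which $\|J-B\|_*$ decreases during the run. Then $D\ge0$, and the number of products used is at most*

$$9+\min\left\{51\sqrt{\frac{D}{L\Delta}},\ 18q\right\}.\tag{7}$$

**Proof** Apply Lemma 3.1 to $E$ or to $E^T$. Each rejection lowers the rank of $E$ by one and lowers $\|E\|_*$ by at least $\theta/2$. There are thus at most $q$ rejections, and the algorithm terminates.

Let $\bar N$ be the final value of $N$. A stage uses at most $9N$ products, so the total is at most $9(2\bar N-1)$. The stages before the last contain $\bar N-1$ rejections, whence $\bar N\le q+1$. If $\bar N\ge2$, the penultimate stage has $\bar N/2$ rejections with $\theta=\bar NL\Delta/2$. Therefore $D\ge\bar N^2L\Delta/8$. These two estimates give (7), since $18\sqrt8<51$.

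To prove (6), consider an accepted trial of the last stage. By (5) and the definition of $w^+$,

$$\theta(w-w^+)\in\partial\Psi(\tilde w)+S_J\tilde w .$$

This relation does not involve $B$. Write $\tilde w=(\tilde u,\tilde v)$ and let $z=(u,v)\in\operatorname{dom}\Psi$. Using the skew symmetry of $S_J$ and the subgradient inequality, we obtain

$$\begin{aligned}
\Lambda(\tilde u,v)-\Lambda(u,\tilde v)&=\Psi(\tilde w)-\Psi(z)+\langle S_J\tilde w,\tilde w-z\rangle\\
&\le\theta\langle w-w^+,\tilde w-z\rangle\\
&=\tfrac\theta2\left(\|w-z\|^2-\|w^+-z\|^2+\|w^+-\tilde w\|^2-\|w-\tilde w\|^2\right)\\
&\le\tfrac\theta2\left(\|w-z\|^2-\|w^+-z\|^2\right).
\end{aligned}$$

The last inequality is the acceptance test. Rejected trials do not move $w$, so these inequalities telescope over the stage. Since $\|z\|^2\le2$, their average gives

$$\Lambda(\bar u,v)\le\max_{v'}\Lambda(u,v')+\theta/\bar N .$$

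Here $\theta/\bar N=L\Delta$. Maximizing over $v$ and using (4), we obtain (6). □

We can now add up the cost of successive steps.

**Proposition 3.3** *The iterates of Algorithm 2 satisfy*

$$f(x^{k+1})\le\min_{\|d\|\le\Delta_k}f(x^k+d)+2\rho\Delta_k^2 .\tag{8}$$

*If $\Delta_0=\dots=\Delta_{K-1}=\Delta$, the number of products in the first $K$ iterations is at most*

$$60\sqrt r\,K+51\sqrt{\frac{K\,\|F'(x^0)-B_0\|_*}{L\Delta}}\ .\tag{9}$$

**Proof** The Lipschitz assumptions give

$$|f(x+d)-h(F(x)+F'(x)d)|\le\tfrac\rho2\|d\|^2 .$$

Together with (6), this yields (8).

Let $D_k:=\|F'(x^k)-B_k\|_*-\|F'(x^k)-B_{k+1}\|_*$. By (3) and the triangle inequality,

$$\|F'(x^{k+1})-B_{k+1}\|_*\le\|F'(x^k)-B_k\|_*-D_k+rL\Delta .$$

Consequently,

$$\sum_{k<K}D_k\le\|F'(x^0)-B_0\|_*+KrL\Delta .$$

By (7) and the Cauchy–Schwarz inequality, the number of products is at most

$$9K+51\Big(\frac K{L\Delta}\sum_{k<K}D_k\Big)^{1/2}.$$

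Since $r\ge1$, the bound (9) follows. □

**Remarks:**

1. The algorithm does not use $r$, so (9) holds with the least $r$ allowed by (3). For instance, if only $j\ge1$ components of $F$ are nonlinear, one may take $r\le j$.
2. Suppose $F_i(x)=\phi_i(\langle a_i,x\rangle)$, where $|\phi_i''|\le1$ and the $a_i$ are the unit rows of a matrix $A$. Then $F'(x)-F'(z)=\operatorname{diag}(\tau)A$ with $|\tau_i|\le|\langle a_i,x-z\rangle|$. Hence (3) holds with $L=\|A\|$ and $r\le\sqrt m$. The first term of (9) is then $O(m^{1/4})$ products per step.

## 4 Global and Quadratic Convergence

The first theorem requires neither sharpness nor regularity.

**Theorem 4.1** *Suppose $f(x^0)-\inf f\le\delta<\infty$, and let $\epsilon>0$. Run Algorithm 2 with $\Delta_k\equiv\Delta:=\epsilon/(6\rho)$, and stop at the first $k$ for which*

$$f(x^{k+1})>f(x^k)-\rho\Delta^2 .$$

*Then $x^k$ is $\epsilon$-stationary, and $K:=k+1$ satisfies $K\le1+36\rho\delta/\epsilon^2$. If $B_0=F'(x^0)$, the run uses $K+1$ values of $F$ and at most*

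$$q+60\sqrt r\,K$$

*products, including those needed to form $B_0$. If $B_0=0$, the same holds with $q$ replaced by $51\big(6MK\|F'(x^0)\|_*/\epsilon\big)^{1/2}$.*

**Proof** Every iteration but the last lowers $f$ by at least $\rho\Delta^2$. This bounds $K$, and the product counts follow from (9).

At termination, (8) shows that $f>f(x^k)-3\rho\Delta^2$ on $x^k+\Delta\mathbb B$. Hence $f+3\rho\|\cdot-x^k\|^2$ exceeds $f(x^k)$ on the boundary of this ball, and attains its minimum over the ball at an interior point $z$. There $0\in\partial f(z)+6\rho(z-x^k)$. Thus $\|z-x^k\|\le\Delta$ and $\operatorname{dist}(0\mid\partial f(z))\le6\rho\Delta=\epsilon$. □

With $B_0=0$ no initial Jacobian is needed, and the start-up term is of the lower order $\epsilon^{-3/2}$.

We now turn to the inclusion (2). Suppose that $C=\arg\min h$ is nonempty, and let $h_{min}:=\min h$. The condition we use is that, for some $\sigma>0$,

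$$\operatorname{dist}(0\mid\partial f(x))\ge\sigma\quad\text{whenever}\quad h_{min}<f(x)\le f(x^0).\tag{10}$$

It follows from a uniform version of the hypotheses of [2]. Recall that $C$ is a set of *weak sharp minima* with modulus $\alpha>0$ if $h\ge h_{min}+\alpha\operatorname{dist}(\cdot\mid C)$. Following [2], put

$$\Gamma_C(z):=\{y\mid\langle y,z-c\rangle\ge0\ \text{for all }c\in C\}.$$

A solution $\bar x$ of (2) is *regular* if $\ker F'(\bar x)^T\cap\Gamma_C(F(\bar x))=\{0\}$. By [2, Lemma 3.2], there is then a $\beta>0$ such that all $x$ near $\bar x$ satisfy

$$\|y\|\le\beta\|F'(x)^Ty\|\quad\text{for all }y\in\Gamma_C(F(x)).\tag{11}$$

**Lemma 4.2** *If $C$ is a set of weak sharp minima with modulus $\alpha$, and (11) holds whenever $f(x)\le f(x^0)$, then (10) holds with $\sigma=\alpha/\beta$.*

**Proof** Let $z=F(x)\notin C$ and $y\in\partial h(z)$. For every $c\in C$,

$$\langle y,z-c\rangle\ge h(z)-h_{min}\ge\alpha\operatorname{dist}(z\mid C).$$

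So $y\in\Gamma_C(z)$, and taking $c$ nearest to $z$ gives $\|y\|\ge\alpha$. Now apply (11). □

**Theorem 4.3** *Suppose that (10) holds, and write $\delta_k:=f(x^k)-h_{min}$. Run Algorithm 2 with $B_0=F'(x^0)$ and*

$$\Delta_k:=\min\{\sigma/(4\rho),\ \delta_k/\sigma\},$$

*keeping the iterate fixed once $\delta_k=0$. Then there is an index $K\le8\rho\delta_0/\sigma^2$ such that*

$$\delta_K\le\frac{\sigma^2}{4\rho}\qquad\text{and}\qquad\delta_{k+1}\le\frac{2\rho}{\sigma^2}\,\delta_k^2\quad\text{for all }k\ge K .$$

*The iterates converge R-quadratically to a solution of (2). For each $j\ge0$, the number of products needed to reach $x^{K+j}$ is at most*

$$q+480\sqrt r\,\frac{\rho\delta_0}{\sigma^2}+(18q+9)\,j .$$

**Proof** Suppose $0<\delta_k\le\delta_0$. We claim that

$$\min_{\|d\|\le\Delta_k}f(x^k+d)\le f(x^k)-\sigma\Delta_k .$$

If not, the minimum exceeds $f(x^k)-\sigma'\Delta_k$ for some $\sigma'\in(0,\sigma)$. Then $f+\sigma'\|\cdot-x^k\|$ attains its minimum over the ball at an interior point $z$. This point satisfies $h_{min}<f(z)\le f(x^k)$ and $\operatorname{dist}(0\mid\partial f(z))\le\sigma'$, contrary to (10).

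The claim and (8) give

$$\delta_{k+1}\le\delta_k-\sigma\Delta_k+2\rho\Delta_k^2<\delta_k ,$$

so the argument applies at every iteration. While $\delta_k>\sigma^2/(4\rho)$, the radius is constant and $\delta_k$ falls by at least $\sigma^2/(8\rho)$. This bounds the number $K$ of such iterations. Afterwards $\Delta_k=\delta_k/\sigma$, and

$$\delta_{k+1}\le2\rho\delta_k^2/\sigma^2\le\delta_k/2 .$$

The iterates therefore converge to some $x^*$ with $F(x^*)\in C$, and $\|x^k-x^*\|\le2\delta_k/\sigma$ for $k\ge K$. The count follows from (9) for the first $K$ iterations and from (7) for the rest. □

## 5 A Lower Bound

We now show that the factor $\sqrt r$ cannot be avoided. A *deterministic method* is given $h$, the constants of the problem, and $x^0=0$. At its $i$th *call* it selects a triple $(x^i,u^i,y^i)$, as an arbitrary function of the earlier answers, and receives

$$F(x^i),\qquad F'(x^i)u^i,\qquad F'(x^i)^Ty^i .$$

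Its output is counted as a final call. No restriction is placed on its memory or arithmetic.

The hard problem consists of $T$ blocks, each made of $p$ links, where $p$ is of order $\sqrt r$. Passing a link takes about $p$ calls and lowers the objective by a constant. The Jacobian of a block has norm of order $p$, so it can be switched on or off over a distance of order $p$. This lets all blocks use the same components of $F$.

Fix integers $p\ge2$ and $T\ge1$. The variable is

$$\xi=(t_1,w^1,t_2,w^2,\dots,t_T,w^T,t_{T+1})\in\mathbb R^\nu,\qquad\nu:=T(p^2+p+1)+1 .$$

The scalars $t_l$ are called *clocks*. Each *block* $w=(w_1,\dots,w_p)$ consists of *links* $w_j=(w_{j0},\dots,w_{jp})$. Coordinates are numbered in the order displayed. Write $a_j:=w_{j0}$ and $z_j:=w_{jp}$ for the two ends of a link.

Put $b_0=b_p=1$ and $b_i=\sqrt p$ for $0<i<p$. Define a matrix $A$ with $p^2$ rows, and a box $W$, by

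$$(Aw)_{ji}:=\sqrt p\,(b_{i-1}w_{j,i-1}-b_iw_{ji})\quad(1\le i,j\le p),\qquad W:=\{w\mid0\le b_iw_{ji}\le2\ \text{for all }i,j\}.$$

Let $\gamma(s):=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\chi(s):=\gamma((s+2)/4)$. Define switches and a cutoff by

$$s_l(t):=\gamma\Big(\frac{t_l}p-2\Big)\Big[1-\gamma\Big(\frac1{p^2}\sum_{i>l}\max\{t_i-1,0\}^2\Big)\Big],\qquad c(w):=1-\gamma\Big(\frac{\|w\|^2}{(25p)^2}-1\Big).$$

Given matrices $U_1,\dots,U_T$ of size $(3p^2-1)\times p^2$ with orthonormal columns, set

$$G(\xi):=\sum_{l=1}^Ts_l(t)\,c(w^l)\,U_lAw^l .$$

If $s_i(t)>0$, then $t_i>2p$, and so $s_l(t)=0$ for $l<i$. Thus at most one switch is nonzero at any point, and

$$\|G(\xi)\|=\sum_{l=1}^Ts_l(t)\,c(w^l)\,\|Aw^l\|.\tag{12}$$

In particular, $\|G\|$ does not depend on the matrices $U_l$.

Next put

$$Q_l(t):=\int_0^t\gamma(s)\gamma(3p+2-s)\,ds\quad(l\le T),\qquad Q_{T+1}(t):=\int_0^t\gamma(s)\,ds .$$

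With the conventions $z^0_p:=1$ and $z^l_0:=t_l-3p$, define

$$\phi_0(\xi):=-\sum_{l=1}^{T+1}\big[Q_l(t_l)+\gamma(z_p^{l-1})\chi(t_l)\big]-\sum_{l=1}^T\sum_{j=1}^p\gamma(z^l_{j-1})\chi(a^l_j).$$

The function $\phi_0+\|G\|$ is Lipschitz, as is checked in the Appendix. Let $R$ be one plus its least Lipschitz constant. Put $H(s):=s^2/2$ for $0\le s\le R$ and $H(s):=Rs-R^2/2$ for $s>R$. Let $X$ be the set of $\xi$ with all $t_l\ge0$ and all $w^l\in W$. Finally, define

$$\phi:=14pT+\phi_0+H(\operatorname{dist}(\cdot\mid X)),\qquad\tilde F:=(\phi,G),\qquad\tilde f:=\phi+\|G\| .$$

The following properties are proved in the Appendix.

**Lemma 5.1** *There is an absolute constant $L_0\ge1$ such that, for all $p$, $T$ and $U_1,\dots,U_T$:*

*(i) $\tilde F'$ is $L_0$-Lipschitz, and $\|\tilde F'\|\le L_0(p+\sqrt{pT})$.*

*(ii) $\tilde f(0)\le14pT$ and $\inf\tilde f=-\infty$, while $\tilde f(\xi)\ge7pT$ whenever $t_{T+1}\le1$.*

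*(iii) If $\xi_k=0$ for all $k\ge i$, then $\partial\phi(\xi)/\partial\xi_k=0$ for all $k>i$.*

*(iv) $\operatorname{dist}(0\mid\partial\tilde f(\xi))\ge\eta:=10^{-4}$ for all $\xi$.*

**Theorem 5.2** *There are absolute constants $c_0,c_1>0$ with the following property. Let $M,L,\sigma,\delta>0$ and $12\le r\le m$. Put $\kappa:=ML\delta/\sigma^2$, and suppose that $\kappa\ge c_1\sqrt r$ and $n\ge c_1\sqrt r\,\kappa$. Let*

$$h(s,y):=\frac M{\sqrt2}\max\{0,\ s+\|y\|\},\qquad(s,y)\in\mathbb R\times\mathbb R^{m-1}.$$

*This function is $M$-Lipschitz, and $C=\arg\min h$ is a set of weak sharp minima. For every deterministic method there is a map $F$ satisfying (3) such that:*

*(i) $f(0)\le\delta$, $\min f=0$, and $\operatorname{dist}(0\mid\partial f(x))\ge\sigma$ whenever $f(x)>0$.*

*(ii) Every solution of (2) is regular.*

*(iii) $\|F'(x)\|\le c_1(\sigma/M)(\sqrt r+\sqrt\kappa)$ for all $x$.*

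*(iv) For each $i\le c_0\sqrt r\,\kappa$, one has $f\ge f(0)/2>0$ on $x^i+(\sigma/\rho)\mathbb B$.*

**Proof** The Lipschitz bound on $h$ is immediate. Decreasing $s$ shows that $h\ge(M/\sqrt2)\operatorname{dist}(\cdot\mid C)$. Set

$$p:=\lfloor\sqrt{r/3}\rfloor,\qquad\lambda:=\frac{\sqrt2L_0\sigma}{\eta\rho},\qquad c_2:=\frac{\sqrt2L_0}{\eta^2},\qquad T:=\Big\lfloor\frac\kappa{14c_2p}\Big\rfloor .$$

For suitable $c_0$ and $c_1$, we have $T\ge1$ and $c_0\sqrt r\,\kappa\le\nu\le n/3$. Let $V$ be a $\nu\times n$ matrix with orthonormal rows $v_1,\dots,v_\nu$, and define

$$F(x):=\frac{L\lambda^2}{L_0}\,\tilde F(Vx/\lambda),$$

padded with zeros to $m$ components. Then $F'$ is $L$-Lipschitz. Only $3p^2\le r$ components of $F$ can be nonzero, so (3) holds. Moreover,

$$f(x)=\frac{c_2\sigma^2}\rho\max\{0,\tilde f(Vx/\lambda)\}.$$

Statements (i) and (iii) now follow from Lemma 5.1, after enlarging $c_1$ if necessary.

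For (ii), let $g(s,y):=s+\|y\|$, so that $C=\{g\le0\}$. On $C$, the cone $\Gamma_C$ is the normal cone. It is $\{0\}$ at interior points and is generated by $\partial g$ at boundary points. Lemma 5.1(iv) gives $0\notin F'(x)^T\partial g(F(x))$ for every $x$, which proves (ii).

It remains to choose $V$ and the $U_l$. We do so during the first $\nu$ calls, adding arbitrary calls if the method stops sooner. Each row of $A$, applied to block $l$, involves two consecutive coordinates $\xi_k$ and $\xi_{k+1}$. Give this row, and the corresponding column of $U_l$, the *label* $k$. Let $\hat y^i$ be the part of $y^i$ that multiplies $G$. On receiving call $i$, make the following choices.

- Choose a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all $x^j$ and $u^j$ with $j\le i$. This is possible because $n\ge3\nu$.
- If $i$ is a label in block $l$, let $i_l$ be the number of the coordinate $t_l$. Choose the column of $U_l$ labelled $i$ to be a unit vector orthogonal to the earlier columns of $U_l$ and to all $\hat y^j$ with $i_l<j\le i$. There are fewer than $2p^2+p\le3p^2-1$ conditions, so this is also possible.

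We claim that the answer to call $i$ does not depend on later choices. Whatever those choices are, $\xi:=Vx^i/\lambda$ and $Vu^i$ vanish in all coordinates $k\ge i$. Hence $F(x^i)$ and $F'(x^i)u^i$ involve only columns with labels less than $i$.

For the third part of the answer, $\nabla\phi(\xi)$ vanishes beyond coordinate $i$ by Lemma 5.1(iii). Also,

$$G'(\xi)^T\hat y^i=\sum_l\Big[\langle\hat y^i,U_lAw^l\rangle\,\nabla\big(s_l(t)c(w^l)\big)+s_l(t)c(w^l)\,A^TU_l^T\hat y^i\Big],$$

where the last vector is placed in block $l$. In the first term, the inner product involves only labels less than $i$, and the gradient vanishes in every coordinate in which $\xi$ vanishes. The second term is zero unless $t_l\ne0$, which forces $i_l<i$. In that case $\hat y^i$ is orthogonal to every column of $U_l$ with label at least $i$. So this term also involves only labels less than $i$, and it vanishes beyond coordinate $i$. Therefore $F'(x^i)^Ty^i$ is a known combination of $v_1,\dots,v_i$. This proves the claim.

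The answers given are thus those of the final map $F$. For $i\le\nu$, the last coordinate of $Vx^i$ is zero. Since $\sigma/\rho\le\lambda$, the last coordinate of $Vx/\lambda$ is at most $1$ on $x^i+(\sigma/\rho)\mathbb B$. Statement (iv) follows from Lemma 5.1(ii). □

**Corollary 5.3** *Consider the least number of calls with which a deterministic method finds an $\epsilon$-stationary point of every problem $\mathcal P$ in which $h$ is $M$-Lipschitz, $F'$ is $L$-Lipschitz, and $f(0)-\inf f\le\delta$.*

*(i) If $m\ge12$, $\rho\delta/\epsilon^2\ge4c_1\sqrt m$ and $n\ge c_1\sqrt m\,\rho\delta/\epsilon^2$, this number lies between two absolute constant multiples of*

$$\sqrt m\ \frac{\rho\delta}{\epsilon^2}.$$

*(ii) If $m$ and $n$ are unrestricted and $\rho\delta/\epsilon^2$ is sufficiently large, this number is at least an absolute constant times $(\rho\delta)^{3/2}/\epsilon^3$. This holds even under the additional bound $\sup\|F'\|\le2c_1\sqrt{\rho\delta}/M$.*

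**Proof** Take $\sigma=2\epsilon$ in Theorem 5.2. By its parts (i) and (iv), no $x^i$ with $i\le c_0\sqrt r\,\kappa$ is $\epsilon$-stationary. For (i), take $r=m$. The matching upper bound is Theorem 4.1, in which the term $q\le m$ is absorbed by the hypothesis on $\epsilon$. For (ii), take $r=\kappa$ and $m\ge r$. □

**Remarks:**

1. For fixed $12\le r\le m$, the theorem also matches the term $\sqrt r\,\rho\delta/\epsilon^2$ in Theorem 4.1 and the term $\sqrt r\,\rho\delta_0/\sigma^2$ in Theorem 4.3. We make no optimality claim for the cost of the final quadratic phase.
2. The hard problems satisfy (10) and are regular at every solution. We do not claim that they satisfy the uniform condition (11).
3. The lower bound is not established here for randomized methods, or for the particular choice $h=\|\cdot\|$.

## A Appendix

We prove Lemma 5.1. All constants implied by $O(\cdot)$ are absolute. The following elementary facts are used:

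- $\|A\|\le2p$.
- The box $W$ contains $0$ and has diameter at most $4\sqrt p$.
- $0\le\gamma'\le\min\{3/2,\,6\sqrt\gamma\}$.
- $\chi'\ge1/8$ on $[-1,3/2]$, and $\chi'=0$ on $[2,\infty)$.
- $\phi_0$ is nonincreasing in every coordinate.

**Proof of (i).** The map $w\mapsto c(w)Aw$ vanishes for $\|w\|\ge25\sqrt2\,p$. It is bounded by $O(p^2)$, its derivative has norm at most $14p$, and its derivative is $O(1)$-Lipschitz.

The sum inside $s_l$ is the squared distance to a convex set, and the factor containing it is constant when that distance exceeds $p$. Hence $\nabla s_l$ is bounded by $O(1/p)$ and is $O(1/p^2)$-Lipschitz. By the product rule, each term of $G$ has a derivative that is bounded by $O(p)$ and is $O(1)$-Lipschitz. A term and its derivative vanish wherever its switch vanishes. At any two points, therefore, at most two terms contribute, and $G'$ satisfies bounds of the same order.

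The gradient of $\phi_0$ has $O(pT)$ nonzero entries, each of size $O(1)$. It is $O(1)$-Lipschitz, since each term involves at most two variables and each variable occurs in at most three terms. It follows that $R=O(p+\sqrt{pT})$. Finally, $H(\operatorname{dist}(\cdot\mid X))$ is the Moreau envelope of $R\operatorname{dist}(\cdot\mid X)$. Its gradient is $1$-Lipschitz and bounded by $R$.

**Proof of (ii).** We have $\tilde f(0)=14pT+\phi_0(0)\le14pT$. Also $\tilde f\to-\infty$ as $t_{T+1}\to\infty$ with the other coordinates zero. If $t_{T+1}\le1$, then

$$\phi_0\ge-T(3p+2)-1-(T+1)-pT\ge-7pT .$$

**Proof of (iii).** The gradient of $H(\operatorname{dist}(\cdot\mid X))$ is a multiple of $\xi$ minus its projection onto the box $X$. It therefore vanishes in each coordinate in which $\xi$ does. Since $\gamma$ and $\gamma'$ vanish on $(-\infty,0]$, we have $\partial\phi_0/\partial\xi_k=0$ whenever $k\ge2$ and $\xi_{k-1}=\xi_k=0$.

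**Proof of (iv).** Suppose that the assertion fails at $\xi$. Then

$$\tilde f'(\xi;d)\ge-\eta\|d\|\quad\text{for all }d.\tag{13}$$

If $\operatorname{dist}(\xi\mid X)\ge R$, moving toward $X$ at unit speed gives a derivative of at most $-1$, by the choice of $R$. So $\operatorname{dist}(\xi\mid X)<R$, and near $\xi$ the last term of $\phi$ equals

$$\tfrac12\sum_l\min\{t_l,0\}^2+\tfrac12\sum_l\operatorname{dist}(w^l\mid W)^2 .$$

Let $l$ be the largest index with $t_l\ge1$, and put $l=0$ if there is none. For $i>l$, the switch $s_i$ vanishes near $\xi$. For $i<l$, it is nonincreasing in $t_l$. If $l=T+1$, then (12) shows that increasing $t_l$ gives a derivative of at most $-Q_{T+1}'(t_l)=-1$. Hence $l\le T$.

We next show that $z^l_p\ge1$. For $l=0$ this holds by convention, so let $1\le l\le T$. Write

$$w:=w^l,\qquad D:=\operatorname{dist}(w\mid W),\qquad s:=s_l(t)=\gamma(t_l/p-2).$$

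As functions of $w$, the terms $\phi_0$ and $\|G\|$ are Lipschitz with constants $3\sqrt p$ and $14p$. If $\|w\|\ge25p$, then $D\ge25p-4\sqrt p$, and moving $w$ toward $W$ contradicts (13). So $\|w\|<25p$, and $c\equiv1$ near $w$.

Let $\pi_j$ be the vector with entries $1/b_i$ on link $j$ and zeros elsewhere. Then $A\pi_j=0$ and $\|\pi_j\|\le2$. Let $\mu_j$ be the projection of $\max\{a_j,z_j\}$ onto $[0,2]$, and put

$$w':=\sum_j\mu_j\pi_j\in W\cap\ker A .$$

By the Cauchy–Schwarz inequality, any two of the numbers $b_iw_{ji}$ on link $j$ differ by at most $\|(Aw)_j\|$. This fact and the bound on the diameter of $W$ give

$$\|w-w'\|\le2(\|Aw\|+D)\qquad\text{and}\qquad\|w-w'\|\le D+4\sqrt p .\tag{14}$$

Consider the direction $w'-w$ in block $l$. It decreases an end $a_j$ or $z_j$ only if that end exceeds $2$, where the corresponding partial derivative of $\phi_0$ vanishes. The other coordinates of the block do not occur in $\phi_0$. So the derivative of $\phi_0$ in this direction is nonpositive. The derivative of the distance term is at most $-D^2$, and that of $\|G\|$ is $-s\|Aw\|$. By (13),

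$$D^2+s\|Aw\|\le\eta\|w-w'\| .\tag{15}$$

The second bound in (14) now forces $D\le\sqrt p$, and hence $\|w-w'\|\le5\sqrt p$. Therefore

$$s\|Aw\|\le5\eta\sqrt p\qquad\text{and}\qquad\|Aw\|=\|A(w-w')\|\le10p^{3/2}.$$

When $t_l$ increases, the $l$th term of (12) thus grows at a rate of at most

$$\frac{6\sqrt s}p\|Aw\|\le\frac6p\big(5\eta\sqrt p\cdot10p^{3/2}\big)^{1/2}=6\sqrt{50\eta}<\frac12 .$$

The other terms of (12) do not grow. If $t_l\le3p+1$, then $Q_l'(t_l)=1$, and increasing $t_l$ contradicts (13). Hence $t_l>3p+1$, so that $s=1$ and $z_0^l>1$.

With $s=1$, inequality (15) and the first bound in (14) give $D^2+\frac12\|Aw\|\le2\eta D$. Thus $D\le2\eta$ and $\|Aw\|\le8\eta^2$. Suppose that $z_j<1$ for some $j\ge1$, and take the least such $j$. Then $\gamma(z_{j-1})=1$ and

$$-1\le-D\le a_j\le z_j+\|Aw\|\le3/2 .$$

The term $\|G\|$ is locally constant along $\pi_j$. Therefore

$$\tilde f'(\xi;\pi_j)\le-\chi'(a_j)+2D\le-\tfrac18+4\eta ,$$

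which contradicts (13). This proves that $z_p^l\ge1$.

Finally, $t_{l+1}<1$, so $\|G\|$ is locally independent of $t_{l+1}$. Since $\gamma(z^l_p)=1$, increasing $t_{l+1}$ gives a derivative of at most

$$-\chi'(t_{l+1})+\min\{t_{l+1},0\}\le-\tfrac18 .$$

This contradicts (13) and completes the proof. □
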